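# Rounding the Ranking LP Below Two: Tournaments and Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the standard linear programming relaxation for ranking can be rounded when the weights of opposite arcs sum to one. For minimum feedback arc set in such weighted tournaments, we find an ordering of cost at most 9/5 times the LP value. Ailon, Charikar and Newman obtained 5/2, and the best bound we know of since then is 2.127. The integrality gap therefore lies between 3/2 and 9/5. If the weights also obey the triangle inequality, we improve the factor from 3/2 to 7/5. For the aggregation of full rankings, we improve it from 4/3 to 9/7. All three guarantees are relative to the LP value and are attained in deterministic polynomial time. Relative to the integral optimum, an approximation scheme is already known, but it does not bound the integrality gap.

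## 1. Introduction

Pairwise comparisons often contradict one another. The outcomes of a round-robin competition may contain cycles, and so may the majority preferences of an electorate. A natural response is to choose the linear order that overrules as few comparisons as possible. When each pair is compared once, this is the minimum feedback arc set problem in tournaments, FAS-TOURNAMENT. When the comparisons come from a list of permutations, it is Kemeny's RANK-AGGREGATION problem. Both are NP-hard [Alon 2006; Bartholdi et al. 1989].

The two problems share a linear programming relaxation, with a variable for each ordered pair and transitivity constraints for each triple. Its value is the usual lower bound against which an ordering is certified. We ask how far this bound can be from the optimum, and how good an ordering can be extracted from a fractional solution.

**1.1. PREVIOUS WORK.** Ailon, Charikar and Newman [2008, Theorem 7.1] round the relaxation by choosing a random pivot and sending every other vertex to its left or right, independently, with the LP values as probabilities. They prove three ratios against the LP value:

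- 5/2 under *probability constraints*, that is, when opposite weights sum to one;
- 2 when the weights also obey the *triangle inequality*;
- 4/3 for RANK-AGGREGATION, by taking the better of the rounded order and an input permutation.

Later work transformed the LP values before using them as probabilities. In this way Ailon [2010] obtained 3/2 under the triangle inequality, a result that does not need probability constraints. Ostovari and Zarei [2024] obtained 2.127 under probability constraints. Van Zuylen and Williamson [2009] showed how to derandomize pivot algorithms. We know of no improvement on 4/3 relative to this LP. Random tournaments show that its integrality gap is at least 3/2 [Ailon et al. 2008].

Kenyon-Mathieu and Schudy [2007] gave a polynomial time approximation scheme under probability constraints. If the only aim is to approach the integral optimum, their guarantee is stronger than all of the above and stronger than ours. It does not compare the optimum with the LP value, which is the subject of this article.

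**1.2. OUR RESULTS.** We improve all three parts of the LP rounding theorem for ranking of Ailon et al. [2008], in each case beyond the best bound known to us.

TABLE I. RATIOS AGAINST THE LP VALUE

| Weights | Ailon et al. [2008] | Best earlier bound | This article |
|---|---|---|---|
| Probability constraints, including unweighted tournaments | 5/2 | 2.127 | **9/5** |
| Probability constraints and triangle inequality | 2 | 3/2 | **7/5** |
| Aggregation of full rankings | 4/3 | 4/3 | **9/7** |

Our algorithm keeps the LP values as probabilities and changes only their correlation. At each pivot, a coin decides whether the vertices draw independent random thresholds or share a single one.

For tournaments, the analysis must change as well. The usual argument bounds the cost of each triple by its LP cost. For a rounding that uses the LP values as probabilities, this cannot give a ratio below 2, whatever the correlation (Section 4). We let triples pay for one another, by means of a positive semidefinite form on the arcs at each pivot.

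These ingredients have precedents. Shared thresholds are a standard rounding device; see Kleinberg and Tardos [2002]. In correlation clustering, Cohen-Addad et al. [2022] combined correlated pivoting with charging between triangles, and Cao et al. [2024] organized such charging through positive semidefinite matrices. Both papers use stronger relaxations than the standard LP. Our form can also be viewed as a weighted version of the classical count of cyclic triangles by squared scores [Kendall and Babington Smith 1940].

Section 3 gives the algorithm and the main theorem. Sections 4 and 5 reduce the theorem to inequalities on triples, which are proved by hand in Section 6.

## 2. Preliminaries and Definitions

Fix a finite set $V$ and weights $w_{ij}\ge 0$ on its ordered pairs. The cost of an ordering is the sum of $w_{ji}$ over all pairs in which $i$ precedes $j$. We always assume the *probability constraints* $w_{ij}+w_{ji}=1$. There are three special cases of interest.

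- In a *tournament*, all weights are 0 or 1. We write $i\to j$ if $w_{ij}=1$.
- The *triangle inequality* requires $w_{ik}\le w_{ij}+w_{jk}$ for all distinct $i,j,k$.
- In RANK-AGGREGATION, $w_{ij}$ is the fraction of the input permutations that put $i$ before $j$. These weights obey the triangle inequality.

The relaxation is

$$
\min\ C(x)=\sum_{\{i,j\}} c_{ij},\qquad\text{where } c_{ij}=x_{ij}w_{ji}+x_{ji}w_{ij},
$$

$$
\text{subject to}\quad x_{ij}\ge0,\qquad x_{ij}+x_{ji}=1,\qquad x_{ik}\le x_{ij}+x_{jk}.
$$

The variable $x_{ij}$ stands for "$i$ precedes $j$", and $c_{ij}=c_{ji}$ is the *LP cost* of the pair. We write $s^+=\max(s,0)$. All decimal constants are exact.

## 3. A Pivot Scheme with a Shared Threshold

The algorithm takes a feasible point $x$ and has a parameter $\rho\in[0,1]$.

```
MIXSORT_ρ(U, x)
  If U is empty, return the empty list.
  Choose a pivot p uniformly from U.
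  With probability ρ:
      draw τ_i uniformly from [0,1), independently for each i ≠ p.
  Otherwise:
      draw one τ uniformly from [0,1), and set τ_i = τ for all i ≠ p.
  L = { i ∈ U \ {p} : τ_i < x_ip },   R = U \ (L ∪ {p}).
  Return MIXSORT_ρ(L, x), p, MIXSORT_ρ(R, x).
```

**THEOREM 3.1.** *Let $w$ satisfy the probability constraints, and let $x$ be any feasible point.*

1. *The expected cost of $\mathrm{MIXSORT}_{1/2}(V,x)$ is at most $\frac95C(x)$.*
2. *If $w$ obeys the triangle inequality, the expected cost of $\mathrm{MIXSORT}_{5/7}(V,\frac79x+\frac29w)$ is at most $\frac75C(x)$.*
3. *For RANK-AGGREGATION, the better of $\mathrm{MIXSORT}_{5/7}(V,x)$ and the best input permutation has expected cost at most $\frac97C(x)$.*

*In each case, an ordering that meets the bound can be found in deterministic polynomial time.*

Taking $x$ optimal bounds the three integrality gaps by 9/5, 7/5 and 9/7.

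For the analysis, we give each pair a *budget* $q_{ij}$. A call *settles* the pairs that contain its pivot and the pairs with one vertex in each of $L$ and $R$. Its *excess* is the cost of the pairs it settles minus their total budget.

For a triple $t=\{p,i,j\}$, let $X_p(t)$ be the expected contribution of $\{i,j\}$ to the excess when $p$ is the pivot. The contribution is zero when $i$ and $j$ land on the same side. Put $X(t)=\sum_{p\in t}X_p(t)$. A pair $\{p,i\}$ containing the pivot has expected cost $c_{pi}$. Hence the expected excess $\mathcal E(U)$ of a call on a nonempty set $U$ satisfies

$$
|U|\,\mathcal E(U)=\sum_{p\in U}\ \sum_{i\in U\setminus\{p\}}(c_{pi}-q_{pi})+\sum_{t\subseteq U,\ |t|=3}X(t).\tag{1}
$$

**LEMMA 3.2.** *If $\mathcal E(U)\le0$ for all nonempty $U\subseteq V$, then the expected cost of the output is at most $\sum_{\{i,j\}}q_{ij}$. An ordering of at most this cost can be found in deterministic polynomial time.*

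PROOF. Every pair is settled exactly once. So the cost of the output minus the total budget is the sum of the excesses of all calls. Each excess has nonpositive expectation given the preceding calls.

For the deterministic version, we follow van Zuylen and Williamson [2009] and find a split of nonpositive excess in every call. For each pivot, a shared threshold produces at most $|U|$ different splits, which we enumerate. With independent thresholds, the excess is a multilinear polynomial of degree two in the indicators of $L$. The method of conditional expectations therefore finds a split whose excess is at most its mean. The best split found, over all pivots, has excess at most $\mathcal E(U)$. □

## 4. Minimum Feedback Arc Set in Tournaments

In this section $\rho=1/2$ and $q_{ij}=\frac95c_{ij}$. For fixed $x$, the distribution of the split does not depend on $w$, so $\mathcal E(U)$ is linear in $w$. Every weight system with probability constraints is a convex combination of tournaments. It is therefore enough to prove $\mathcal E(U)\le0$ for tournaments.

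Some triples have $X(t)>0$. Consider a directed triangle with LP costs $0,\frac12,\frac12$. A pivot at either end of the arc of cost 0 settles the opposite arc with probability 1/2, and always makes it backward. It thus pays 1/2 in expectation against an LP cost of 1/4. The third pivot settles no LP cost in this triple. So the triple has ratio at least 2, however the thresholds are correlated.

To move this excess to other triples, define for $r,s\in[0,1]$

$$
\beta(s)=\min(0.3+0.4s,\ 0.6-0.2s),\qquad K(r,s)=\min(r,s)\,\beta(\max(r,s)).
$$

The two pieces of $\beta$ meet at $s=1/2$, where $\beta$ takes its largest value, 1/2.

**LEMMA 4.1.** *For all $s_1,\dots,s_m\in[0,1]$ and all real $\varepsilon_1,\dots,\varepsilon_m$, we have $\sum_{i,j}\varepsilon_i\varepsilon_jK(s_i,s_j)\ge0$.*

PROOF. The function $h(s)=s/\beta(s)$ is increasing, so $K(r,s)=\beta(r)\beta(s)\min(h(r),h(s))$. The sum therefore equals

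$$
\int_0^\infty\Big(\sum_{i:\,h(s_i)>\theta}\varepsilon_i\,\beta(s_i)\Big)^2d\theta. \qquad\square
$$

Let $\varepsilon_{pi}=1$ if $p\to i$, and $\varepsilon_{pi}=-1$ otherwise. For a triple $t$, set

$$
Y(t)=\sum_{p\in t}\varepsilon_{pi}\,\varepsilon_{pj}\,K(c_{pi},c_{pj}),\qquad\text{where }\{i,j\}=t\setminus\{p\}.
$$

The following lemma is proved in Sections 6.1 and 6.2.

**LEMMA 4.2.** *In a tournament, $X(t)+Y(t)\le0$ for every triple $t$.*

PROOF OF THEOREM 3.1(1). Fix $U$ and $p\in U$. Lemma 4.1 and the bound $K(s,s)\le s/2$ give

$$
\sum_{\{i,j\}\subseteq U\setminus\{p\}}\varepsilon_{pi}\varepsilon_{pj}K(c_{pi},c_{pj})\ \ge\ -\frac12\sum_{i\ne p}K(c_{pi},c_{pi})\ \ge\ -\frac14\sum_{i\ne p}c_{pi}.
$$

Summing the left side over $p$ gives $\sum_{t\subseteq U}Y(t)$. By Lemma 4.2, it follows that $\sum_tX(t)\le\frac14\sum_p\sum_{i\ne p}c_{pi}$. Substituting in (1),

$$
|U|\,\mathcal E(U)\le\Big(\frac14-\frac45\Big)\sum_p\sum_{i\ne p}c_{pi}\le0 .
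$$

Lemma 3.2 now gives both the randomized and the deterministic claim. □

## 5. The Triangle Inequality and Rank Aggregation

Suppose that $w$ obeys the triangle inequality. Then $w$ is itself a feasible point, with value

$$
C(w)=\sum_{\{i,j\}}2w_{ij}w_{ji}.
$$

For RANK-AGGREGATION, this is the average cost of the input permutations. As in Lemma 7.4 of Ailon et al. [2008], we bound the cost of the rounding and this quantity together.

**THEOREM 5.1.** *Let $w$ satisfy the probability constraints and the triangle inequality, and let $x$ be feasible. The expected cost of $\mathrm{MIXSORT}_{5/7}(V,x)$ is at most*

$$
\tfrac95\,C(x)-\tfrac25\,C(w).
$$

*An ordering of at most this cost can be found in deterministic polynomial time.*

In this section $\rho=5/7$, and the budgets are

$$
q_{ij}=\tfrac95c_{ij}-\tfrac45w_{ij}w_{ji}=c_{ij}+\tfrac45\big(x_{ij}x_{ji}+(w_{ij}-x_{ij})^2\big).\tag{2}
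$$

No transfer between triples is needed. The following lemma is proved in Section 6.3.

**LEMMA 5.2.** *With these parameters and the hypotheses of Theorem 5.1, $X(t)\le0$ for every triple $t$.*

PROOF OF THEOREM 5.1. By (2), $q_{ij}\ge c_{ij}$. Together with Lemma 5.2, this makes every term on the right of (1) nonpositive. Apply Lemma 3.2. □

PROOF OF THEOREM 3.1(2) AND (3). The point $z=\frac79x+\frac29w$ is feasible, and $C$ is linear. Theorem 5.1 applied to $z$ gives the bound

$$
\tfrac95\Big(\tfrac79C(x)+\tfrac29C(w)\Big)-\tfrac25C(w)=\tfrac75C(x).
$$

For RANK-AGGREGATION, let $A$ be the cost of the ordering that Theorem 5.1 produces from $x$. The best input permutation costs at most $C(w)$. So the better of the two has expected cost at most

$$
\tfrac57\,\mathbb E[A]+\tfrac27\,C(w)\le\tfrac97\,C(x).
$$

The deterministic claims follow in the same way. □

## 6. Proving the Inequalities on Triples

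In Sections 6.1 and 6.2 we have a tournament and $\rho=1/2$. An arc at the pivot with LP cost $s$ becomes backward with probability $s$.

Consider two arcs at the pivot, with LP costs $r$ and $s$. If both enter the pivot or both leave it, they both become backward with probability

$$
J(r,s)=\tfrac12\big(\min(r,s)+rs\big).
$$

If one enters and the other leaves, the probabilities that both become backward and that neither does are, respectively,

$$
I(r,s)=\tfrac12\big((r+s-1)^++rs\big),\qquad P(r,s)=1-r-s+I(r,s).
$$

**6.1. LEMMA 4.2 FOR DIRECTED TRIANGLES.** Let the LP costs be $a\le b\le c$. Feasibility gives $a+b+c\ge1$. The arc opposite the pivot is settled backward when neither arc at the pivot becomes backward. It is settled forward when both do. Thus $G=X(t)+Y(t)$ equals

$$
G=\sum_{\rm cyc}\big[(1-1.8a)P(b,c)-1.8a\,I(b,c)\big]-a\beta(b)-(a+b)\beta(c),\tag{3}
$$

where the sum is over the three cyclic shifts of $(a,b,c)$.

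*The case $b\ge1/2$.* Here $P(b,c)=\frac12(1-b)(1-c)\le(1-c)/4$. Also $P(a,c)\le1-c$ and $P(a,b)\le1/2$, and their coefficients in (3) are at most $0.1$. Finally, $b\beta(c)\ge0.3-0.1c$. Dropping the other terms, which are nonpositive,

$$
G\le0.35(1-c)+0.05-(0.3-0.1c)=0.1-0.25c<0 .
$$

*Reduction to $a+b+c=1$ when $b\le1/2$.* Expanding (3) gives

$$
\begin{aligned}
G={}&3-3.8(a+b+c)+4.1(ab+ac+bc)-5.4abc-a\beta(b)-(a+b)\beta(c)\\
&+0.5(1-3.6a)(b+c-1)^++0.5(1-3.6b)(a+c-1)^+ .
\end{aligned}
$$

This is continuous and piecewise affine in $c$. Its slope is at most

$$
-3.8+4.3(a+b)-5.4ab+(1-3.6a)^+\le-1.65+1.6a+(1-3.6a)^+<0 .
$$

So we may decrease $c$ until $a+b+c=1$ or $c=b$. If $c=b$, the slope in $a$ is $-3.8+8.2b-5.4b^2-2\beta(b)<0$, and we may decrease $a$ to $1-2b$. In both cases we reach $a+b+c=1$, where $a\le1/3$ and

$$
G=-0.8+4.1a(1-a)+(4.1-5.4a)bc-a(0.3+0.4b)-(a+b)\beta(c).
$$

Since $b+c=1-a$, completing the square gives, for $\kappa>0$ and any $\lambda$,

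$$
\kappa\,bc-\lambda b\le\frac{\kappa(1-a)^2}{4}-\frac{\lambda(1-a)}2+\frac{\lambda^2}{4\kappa}.\tag{4}
$$

*The subcase $c\le1/2$.* Here $\beta(c)=0.3+0.4c$, so

$$
G=-0.8+3.7a(1-a)-0.6a+(3.7-5.4a)bc-0.3b .
$$

Apply (4) with $\kappa=3.7-5.4a\ge1.9$ and $\lambda=0.3$:

$$
G\le-0.025+(0.05a-0.075a^2)-1.35a^3+\frac{0.09}{7.6}\le-0.025+\frac1{120}+0.012<0 .
$$

*The subcase $c\ge1/2$.* Here $a\le1/4$. With $s=a+b$, we have $s\beta(c)=0.4s+0.2s^2\ge0.6s-0.05$. Therefore

$$
G\le-0.75+4.1a(1-a)-0.9a+(4.1-5.4a)bc-(0.6+0.4a)b .
$$

By (4),

$$
G\le-0.025-0.1a-0.175a^2-1.35a^3+\frac{(0.3+0.2a)^2}{4.1-5.4a}.
$$

The fraction is at most $0.025+0.1a$, because for $0\le a\le1/4$,

$$
(4.1-5.4a)(0.025+0.1a)-(0.3+0.2a)^2=0.0125+a(0.155-0.58a)>0 .
$$

Hence $G\le0$. □

**6.2. LEMMA 4.2 FOR TRANSITIVE TRIANGLES.** Let the arcs $i\to j$, $j\to k$ and $i\to k$ have LP costs $a$, $b$ and $c$. Put $\delta=(a+b-1)^+$. Feasibility gives $\delta\le c\le a+b$. The three pivots contribute

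$$
\begin{aligned}
X_j&=I(a,b)-1.8c\,\big(1-a-b+2I(a,b)\big),\\
X_i&=c-J(a,c)-1.8b\,\big(a+c-2J(a,c)\big),\\
X_k&=c-J(b,c)-1.8a\,\big(b+c-2J(b,c)\big).
\end{aligned}
$$

Also $Y(t)=K(a,c)+K(b,c)-K(a,b)$. The sum $G=X(t)+Y(t)$ is symmetric in $a$ and $b$, so assume $a\ge b$. Define

$$
\nu(s)=0.5+0.5s-\beta(s)=\max(0.2+0.1s,\ 0.7s-0.1),
$$

$$
N(r,s)=J(r,s)-K(r,s)=\min(r,s)\,\nu(\max(r,s)).
$$

Then

$$
\begin{aligned}
G={}&0.2c-3.1ab+1.8abc+1.8b\min(a,c)+1.8a\min(b,c)\\
&+0.5\delta(1-3.6c)-N(a,c)-N(b,c)-b\beta(a).
\end{aligned}\tag{5}
$$

*Case 1: $b\le c\le a$.* Formula (5) becomes

$$
G=c\big(0.2-\nu(a)\big)+b\big[1.8ac-1.8(a-c)-0.5+\nu(a)-\nu(c)\big]+0.5\delta(1-3.6c).
$$

Since $\nu(a)-\nu(c)\le0.7(a-c)$, we have $G\le H$, where

$$
H=c\big(0.2-\nu(a)\big)+b\big[1.8ac-1.1(a-c)-0.5\big]+0.5\delta(1-3.6c).
$$

If $a\le1/2$, then $\delta=0$ and the first two terms are nonpositive. So let $a\ge1/2$, where $\nu(a)=0.7a-0.1$. As $H$ is affine in $c$, we need only check $c=a$ and $c=b$.

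At $c=a$,

$$
H=a(0.3-0.7a)+b(1.8a^2-0.5)+0.5\delta(1-3.6a).
$$

For $b\ge1-a$, its slope in $b$ is $1.8a^2-1.8a\le0$. On $[0,1-a]$ it is affine in $b$. It is negative at $b=0$, and at $b=1-a$ it equals

$$
1.8a^2(1-a)+(0.8a-0.7a^2)-0.5\le\frac4{15}+\frac8{35}-\frac12=-\frac1{210}.
$$

At $c=b$,

$$
H=b\big[1.1b-0.2-1.8a(1-b)\big]+0.5\delta(1-3.6b).
$$

If $b\ge1/2$, this is nonincreasing in $a$, and the point $a=b=c$ was just treated. If $b\le1/2$, we use $a\ge1/2$ and $\delta\le b$ to get

$$
H\le b\big[2b-1.1+0.5(1-3.6b)^+\big]\le0 .
$$

*Case 2: $\delta\le c\le b$.* Here (5) is affine in $c$, and the endpoint $c=b$ belongs to Case 1. Consider the endpoint $c=\delta$. If $\delta=0$, then $G=-3.1ab-b\beta(a)\le0$. Otherwise $a+b=1+\delta$, and

$$
G=2.5\delta-ab(3.1-1.8\delta)-\delta\big(\nu(a)+\nu(b)\big)-b\beta(a).
$$

We have $ab\ge\delta$ and $\nu(a)+\nu(b)\ge0.5+0.7\delta$. Since $a\ge1/2$, we also have $b\beta(a)\ge0.4\delta$. Hence $G\le\delta(1.1\delta-1.5)\le0$.

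*Case 3: $a\le c\le a+b$.* With $s=a+b$, formula (5) becomes

$$
G=0.2c+1.8abc-s\,\nu(c)-b\big(0.5-\nu(a)\big)+0.5\delta(1-3.6c).
$$

If $c>1/2$, then $s>1/2$, and the slope in $c$ is at most

$$
0.2+0.45s^2-0.7s-1.8(s-1)^+ .
$$

This expression is convex on each of $[\frac12,1]$ and $[1,2]$, and is negative at $s=\frac12,1,2$. So we may decrease $c$ to $\max(a,\frac12)$. The point $c=a$ belongs to Case 1, which leaves only $c\le1/2$.

For $c\le1/2$ we have $\delta=0$, and the slope of $G$ in $b$ is $1.8ac-0.5-0.1(c-a)<0$. So we may decrease $b$ to $c-a$. At that point,

$$
G=-0.1c^2+(c-a)(1.8ac+0.1a-0.3)\le-0.1c^2+(c-a)(a-0.6c)\le-0.06c^2 .
$$

This completes the proof of Lemma 4.2. □

**6.3. PROOF OF LEMMA 5.2.** Now $\rho=5/7$. For $t=\{1,2,3\}$, put

$$
y=(x_{32},x_{13},x_{21}),\qquad v=(w_{32},w_{13},w_{21}).
$$

Both vectors lie in the polytope $\Delta=\{z\in[0,1]^3:1\le z_1+z_2+z_3\le2\}$. For $\{i,j,k\}=\{1,2,3\}$, pivot $i$ settles the opposite pair at cost $v_i$ with probability $F_i$, and at cost $1-v_i$ with probability $B_i$, where

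$$
\begin{aligned}
F_i&=(1-\rho)(y_j+y_k-1)^++\rho\,y_jy_k,\\
B_i&=(1-\rho)(1-y_j-y_k)^++\rho\,(1-y_j)(1-y_k).
\end{aligned}
$$

With $R_i=F_i+B_i$ and $q(r,s)=1.8r+(1-3.6r)s+0.8s^2$, we have

$$
X(t)=\sum_{i=1}^3\big[F_iv_i+B_i(1-v_i)-R_i\,q(y_i,v_i)\big].
$$

This expression is invariant under permutations of the indices and under $(y,v)\mapsto(\mathbf 1-y,\mathbf 1-v)$.

*Reduction to a face or a segment.* Fix $v$. Among the maximizers $y\in\Delta$, take one with the largest coordinate sum, and suppose that this sum lies strictly between 1 and 2.

Each $y_i$ must belong to $\{0,1,1-y_j,1-y_k\}$. Otherwise $X(t)$ would be locally affine in $y_i$, hence locally constant by maximality, and we could increase $y_i$.

The sum is not an integer, so some coordinate is fractional, and therefore two coordinates sum to 1. The third is then fractional, so it also sums to 1 with one of the others. By the symmetries, only two cases remain: $y=(r,r,1-r)$ with $r\le1/2$, and $y_1+y_2+y_3=1$.

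*The segment $y=(r,r,1-r)$.* For $r\le1/2$ and $s\in[0,1]$, we have $q(r,s)\ge1.4r$. Indeed, the difference is affine in $r$, and it equals $s+0.8s^2$ at $r=0$ and $0.2(1-2s)^2$ at $r=1/2$.

For $i=1,2$ we have $F_i=B_i=\rho r(1-r)$. Each of these two terms is therefore at most $\rho r(1-r)(1-2.8r)$.

For $i=3$ we have $F_3=\rho r^2$ and $B_3=1-2r+\rho r^2$. Put $s=1-v_3$, so that $q(y_3,v_3)=q(r,s)$. The third term is

$$
(1-2r)\big(s-q(r,s)\big)+\rho r^2\big(1-2q(r,s)\big),
$$

and $s-q(r,s)=-1.8r+3.6rs-0.8s^2\le-1.8r+4.05r^2$. Adding the three terms,

$$
\begin{aligned}
X(t)&\le r\Big[\tfrac57(2-r)(1-2.8r)+(1-2r)(4.05r-1.8)\Big]\\
&\le r\,(-0.37+2.94r-6.1r^2)\le0 .
\end{aligned}
$$

The last inequality holds because the quadratic has negative discriminant.

*The face $y_1+y_2+y_3=1$.* By continuity, we may assume that all $y_i$ are positive. Write

$$
\pi_i=y_jy_k,\qquad e_2=\pi_1+\pi_2+\pi_3,\qquad e_3=y_1y_2y_3,\qquad u_i=v_i-y_i .
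$$

Then $F_i=\rho\pi_i$, $B_i=y_i+\rho\pi_i$ and $R_i=y_i+2\rho\pi_i$. Moreover,

$$
q(y_i,v_i)=\tfrac{14}5y_i(1-y_i)+(1-2y_i)u_i+\tfrac45u_i^2 .
$$

On this face we have the identities

$$
y_i(1-y_i)=e_2-\pi_i,\qquad \sum_iy_i^2(1-y_i)=e_2-3e_3,\qquad \sum_i\pi_iy_i(1-y_i)=2e_3 .
$$

Substituting them gives

$$
X(t)=-\tfrac3{35}e_2+\tfrac25e_3-\Big(2e_2-\tfrac{20}7e_3\Big)\sum_iu_i+\sum_i\Big(\tfrac47\pi_iu_i-\tfrac45R_iu_i^2\Big).\tag{6}
$$

The triangle inequality for $w$ gives $\sum_iu_i\ge0$. Since $e_2\ge3e_3$, the third term of (6) is nonpositive. Completing the square, and using $R_i=y_i+\frac{10}7\pi_i$,

$$
\tfrac47\pi_iu_i-\tfrac45R_iu_i^2\le\frac{5\pi_i^2}{49R_i}=\frac1{14}\Big(\pi_i-\frac{e_3}{R_i}\Big).
$$

Finally, $e_2\le1/3$ gives $\sum_iR_i=1+\frac{10}7e_2\le\frac32$. By Cauchy–Schwarz, $\sum_i1/R_i\ge6$. Hence

$$
X(t)\le\Big(\frac1{14}-\frac3{35}\Big)e_2+\Big(\frac25-\frac37\Big)e_3=-\frac{e_2}{70}-\frac{e_3}{35}\le0 .\qquad\square
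$$

## 7. Related Work

Ailon et al. [2008] also proved clustering counterparts of their ranking bounds, which we do not improve here. For correlation clustering on complete graphs, Chawla et al. [2015] round the standard LP within a factor of 2.06. That LP has integrality gap at least 2, and the LP-based algorithms with smaller ratios use stronger relaxations [Cohen-Addad et al. 2022; Cao et al. 2024]. Theorem 3.1 therefore separates the two problems: the standard LP for tournaments has a strictly smaller gap than the standard LP for correlation clustering. For consensus clustering, Azgor et al. [2026] obtain the ratio $1.21+\varepsilon$ against the integral optimum.

## 8. Open Problems

- Is the integrality gap for tournaments exactly 3/2? It is now known to lie in $[3/2,\,9/5]$.
- Section 5 makes no transfers between triples. Can a positive semidefinite form lower the ratios 7/5 and 9/7?
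- Can the ratio 7/5 against the LP be obtained under the triangle inequality alone, without probability constraints?

## References

AILON, N. 2010. Aggregation of partial rankings, p-ratings and top-m lists. *Algorithmica 57*, 2, 284–300.

AILON, N., CHARIKAR, M., AND NEWMAN, A. 2008. Aggregating inconsistent information: Ranking and clustering. *J. ACM 55*, 5, Article 23.

ALON, N. 2006. Ranking tournaments. *SIAM J. Disc. Math. 20*, 1, 137–142.

AZGOR, S. R., CHAKRABORTY, D., CHATTERJEE, K., DAS, D., AND NGUYEN, T.-L. 2026. Consensus clustering: Online and fully dynamic. arXiv:2612.11343.

BARTHOLDI, J., TOVEY, C. A., AND TRICK, M. 1989. Voting schemes for which it can be difficult to tell who won the election. *Social Choice Welf. 6*, 2, 157–165.

CAO, N., COHEN-ADDAD, V., LEE, E., LI, S., NEWMAN, A., AND VOGL, L. 2024. Understanding the cluster LP for correlation clustering. In *Proceedings of STOC*. arXiv:2404.17509.

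CHAWLA, S., MAKARYCHEV, K., SCHRAMM, T., AND YAROSLAVTSEV, G. 2015. Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In *Proceedings of STOC*. arXiv:1412.0681.

COHEN-ADDAD, V., LEE, E., AND NEWMAN, A. 2022. Correlation clustering with Sherali–Adams. In *Proceedings of FOCS*.

KENDALL, M. G., AND BABINGTON SMITH, B. 1940. On the method of paired comparisons. *Biometrika 31*, 324–345.

KENYON-MATHIEU, C., AND SCHUDY, W. 2007. How to rank with few errors. In *Proceedings of STOC*, 95–103.

KLEINBERG, J., AND TARDOS, É. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM 49*, 5, 616–639.

OSTOVARI, M., AND ZAREI, A. 2024. A better LP rounding for feedback arc set on tournaments. *Theoret. Comput. Sci.*

VAN ZUYLEN, A., AND WILLIAMSON, D. P. 2009. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res. 34*, 3, 594–620.
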